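\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{dfn}{Definition}
\newtheorem{prp}{Proposition}
\newtheorem{cl}{Corollary}
\newtheorem*{rmk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}

\title{Boundary Determination of Two-Layer Neural Networks: An Exact Threshold and a Maximum Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks when a two-layer neural network on the cube $[0,1]^n$ is determined by its values on the boundary. For arbitrary weights and continuous activation functions, a network that vanishes on the boundary and has fewer than $2^{n-1}$ units vanishes on the whole cube, and this number is exact. For logistic and tanh units the threshold rises to $3^n$, up to a factor of order $n$. The determination is also stable. If the number $N$ of units is at most $2^{cn-1}$, the maximum modulus of the network is at most $(2N)^C$ times its maximum modulus on the boundary, where $c,C>0$ are absolute constants. No bound on the weights or on the regularity of the activation functions is needed. Polynomial growth in $N$ is unavoidable, and the corresponding inequality for the mean-square error is false.
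\end{abstract}

\section{Introduction}
A unit of a two-layer neural network is constant along hyperplanes, and every hyperplane through a cube reaches its boundary. A single unit is therefore visible from the boundary. Several units may cancel there while leaving something inside. We study how many units such a cancellation takes, and how nearly it can be achieved with fewer.

The question comes from the ``boundary-determination principle'' of \citet{Huang2025}. Corollary 2 of that paper concerns smooth splines on a prescribed grid: the polynomial pieces on certain boundary cells fix all the other pieces. Its section 8 likens this to a boundary-value problem. We take the comparison literally. The object is the network itself, its weights and knots are unknown, and the data are its values on the surface of the cube.

\subsection{Problem Description}
Let $U=[0,1]^n$ with $n\ge2$, and write $\|g\|_X=\sup_X|g|$. Denote by $\cR_N$ the set of functions
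\begin{equation}\label{net}
g(x)=\sum_{i=1}^N\phi_i(w_i\cdot x),\qquad w_i\in\R^n,\quad \phi_i\in C(\R).
\end{equation}
We call each term a unit. The set $\cR_N$ contains every network $\lambda_0+\sum_{i=1}^N\lambda_i\sigma(w_i\cdot x+b_i)$ with a continuous activation function $\sigma$. For fixed $W=(w_1,\dots,w_N)$, the functions of equation \ref{net} form a linear space $\cR(W)$.

The difference of two networks is a network, so there are two problems. Does $\|g\|_{\partial U}=0$ force $\|g\|_U=0$? Does a small $\|g\|_{\partial U}$ force a small $\|g\|_U$, uniformly in the parameters? We show that the first answer is yes for all $g\in\cR_N$ exactly when $N<2^{n-1}$. For the second we prove
\[
\|g\|_U\le(2N)^{2000}\|g\|_{\partial U}\qquad\text{whenever}\quad n\ge10^4\log_2(2N).
\]
The numerical constants have not been optimized.

\subsection{Main Background}
The boundary-determination principle was first proposed for ReLU networks by \citet{Huang2024}, who compared it with Cauchy's integral formula. For two fixed directions in the plane, our first problem is the Dirichlet problem for the vibrating string \citep{Bourgin1939,John1941}. Interpolation by sums of ridge functions with fixed directions has been studied on finite sets and on lines \citep{Braess1993,Ismailov2013,Pinkus2015}. Tanh networks are known to be determined by their values at generic sample points (see \citet{Grohs2026}), but points of $\partial U$ are not generic. We know of no earlier result that gives the threshold on the cube in higher dimensions, or a boundary estimate uniform over weights and activation functions. Sections 2.4 and 4.5 credit the methods that we borrow.

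\subsection{Organization of the Paper}
\textbf{Section 2} treats exact determination, for arbitrary units in theorem 1 and for logistic and tanh units in theorem 2. \textbf{Section 3} develops two averaging tools whose bounds do not deteriorate when large units cancel. \textbf{Section 4} proves the maximum principle (theorem 3) and shows its limits; it does not use section 2. \textbf{Section 5} summarizes the results, and \textbf{section 6} discusses what remains open.

\section{Exact Boundary Determination}
A unit can disappear from a facet in two ways: through an identity between polynomials, or by cancelling against units that have the same direction on that facet. We show that both ways are expensive.

\subsection{Polynomial Units}
\begin{lem}\label{poly}
Suppose that all the $\phi_i$ of equation \ref{net} are polynomials and that $N<2^{n-1}$. If $g$ vanishes on the $n$ coordinate hyperplanes, then $g=0$.
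\end{lem}
\begin{proof}
Write $x=(t,y)$ with $y\in\R^{n-1}$. Discarding the units independent of $t$ and rescaling the others, we have
\[
G:=\partial_tg=\sum_i\Phi_i(t+v_i\cdot y),
\]
and $G$ vanishes on each hyperplane $y_k=0$.

Put the monomials in $v\in\R^{n-1}$ in graded lexicographic order. Call a monomial standard if its restriction to $\{v_i\}$ is not a linear combination of the restrictions of earlier monomials. There are at most $N$ standard monomials, and every divisor of a standard monomial is standard. A monomial containing all the variables has at least $2^{n-1}$ divisors. So each standard monomial $v^\beta$ omits a variable, which gives $\partial_y^\beta G(t,0)=0$ for all $t$.

On $\{v_i\}$, any monomial $v^\alpha$ equals a combination $\sum c_\beta v^\beta$ of standard monomials with $|\beta|\le|\alpha|$. Therefore
\[
\partial_y^\alpha G(t,0)=\sum_iv_i^\alpha\Phi_i^{(|\alpha|)}(t)
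=\sum_\beta c_\beta\,\partial_t^{|\alpha|-|\beta|}\partial_y^\beta G(t,0)=0 .
\]
Thus $G=0$ and $g(t,y)=g(0,y)=0$.
\end{proof}

\subsection{Knots and the Exact Threshold}
In this subsection we merge parallel units and absorb constant ones, so that the $w_i$ are nonzero and pairwise nonparallel. Write $w^{(k)}$ for the vector $w$ with its $k$th entry deleted.

\begin{dfn}[Knot and neighbor]
A hyperplane $w_i\cdot x=s$ is a knot of $g$ if it meets the interior of $U$ and $\phi_i$ is not a polynomial on any neighborhood of $s$. Let $\cK$ be the set of normals of knots, taken up to nonzero multiples, so that $|\cK|\le N$. A $k$-neighbor of $w\in\cK$ is another element $w'\in\cK$ that can be scaled to satisfy $w'^{(k)}=w^{(k)}\ne0$.
\end{dfn}

\begin{lem}\label{neighbor}
Let $g=0$ on $\partial U$. Suppose that a knot with normal $w$ meets the relative interior of the facet $x_k=c$, where $c\in\{0,1\}$. Then a second knot has the same intersection with the hyperplane $x_k=c$, and its normal is a $k$-neighbor of $w$.
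\end{lem}
\begin{proof}
Let $z$ be a point of the knot in the relative interior of the facet. Since the knot also meets the interior of $U$, we have $w^{(k)}\neq0$. On the facet, collect the units for which $w_j^{(k)}$ is a nonzero multiple of $w^{(k)}$ into one function $\chi(w^{(k)}\cdot x^{(k)})$. For each other unit, choose a vector $h_j$ parallel to the facet with $w_j\cdot h_j=0$ and $w\cdot h_j\ne0$.

Differentiate $g=0$ along all the $h_j$, in the sense of distributions. This removes the other units and shows that $\chi$ is a polynomial near $w^{(k)}\cdot z^{(k)}$. Hence at least two collected units fail to be polynomials near their levels at $z$. The level hyperplane of the second one through $z$ is not parallel to the facet, so it meets the interior of $U$. It is the required knot.
\end{proof}

\begin{lem}\label{count}
Let $X\subset\R^m$ be finite and nonempty. If every axis-parallel line meeting $X$ contains at least $q$ points of $X$, then $|X|\ge q^m$.
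\end{lem}
\begin{proof}
The last coordinate takes at least $q$ values on $X$, and each corresponding slice satisfies the hypothesis in dimension $m-1$.
\end{proof}

\begin{thm}[Exact threshold]\label{exact}
If $N<2^{n-1}$ and $g\in\cR_N$ vanishes on $\partial U$, then $g$ vanishes on $U$. The conclusion fails for $N=2^{n-1}$.
\end{thm}
\begin{proof}
Repeated use of $\sin(u+v)-\sin(u-v)=2\sin(u+\pi/2)\sin v$ writes $\prod_{k=1}^n\sin\pi x_k$ as a sum of $2^{n-1}$ sine units. This proves the last statement.

For $n=2$ the first statement concerns a single unit and is clear, so let $n\ge3$. If there is no knot, each $\phi_i$ is locally a polynomial on the interval $w_i\cdot\operatorname{int}U$. It is then one polynomial on that interval, and lemma \ref{poly} applies. It remains to show that $\cK\ne\emptyset$ implies $|\cK|\ge2^{n-1}$.

\smallskip\noindent
\textbf{Case 1}. Some knot has a normal $w$ with a unique entry of largest modulus, say $w_t=1$. The map $x\mapsto w\cdot x$ sends the open edges of $U$ parallel to the $t$th axis onto open intervals of length 1. Pass from the lowest of these edges to the highest by changing one coordinate at a time. Each step shifts the interval by less than 1, so the intervals cover $w\cdot\operatorname{int}U$. The knot therefore contains a point $z$ of one such open edge.

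Let $X$ be the set of normals $w'$ with $w'_t=1$ of the knots through $z$. Each such knot meets the relative interior of each of the $n-1$ facets containing $z$: move the other $n-2$ fixed coordinates slightly inward and correct $x_t$. By lemma \ref{neighbor}, every element of $X$ has a $k$-neighbor in $X$ for every $k\ne t$. Lemma \ref{count} gives $|X|\ge2^{n-1}$.

\smallskip\noindent
\textbf{Case 2}. In every $w\in\cK$ the largest modulus occurs at least twice. Then
\begin{equation}\label{nondom}
|w_k|<\sum_{l\ne k}|w_l|,
\end{equation}
unless $w$ has exactly two nonzero entries and $w_k$ is one of them. Under inequality \ref{nondom}, the images of the open facets $x_k=0$ and $x_k=1$ overlap and cover $w\cdot\operatorname{int}U$. So $w$ has a $k$-neighbor by lemma \ref{neighbor}.

If no element of $\cK$ has exactly two nonzero entries, choose $t$ such that $\{w\in\cK:w_t=1\}$ is nonempty, and apply lemma \ref{count} to this set.

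Otherwise we may assume $(1,c,0,\dots,0)\in\cK$ with $c\neq0$. For each $c'\ne0$, lemma \ref{count} shows that
\[
X_{c'}=\{v\in\R^{n-2}:(1,c',v)\in\cK\}
\]
is empty or has at least $2^{n-2}$ elements. If two of these sets are nonempty, we are done. If only $X_c$ is nonempty, then for every nonzero $v\in X_c$ the 1-neighbor of $(1,c,v)$ must be $(0,c,v)$ and its 2-neighbor must be $(1,0,v)$. Hence $|\cK|\ge3\cdot2^{n-2}-2\ge2^{n-1}$.
\end{proof}

\begin{rmk}
The threshold is attained within the generalized sigmoidal units of \citet{Huang2025}. Take a smooth $\sigma$ that is logistic on $(-\infty,0]$ and equals the sine on $[1,\infty)$, and add a large multiple of $2\pi$ to each bias in the example above.
\end{rmk}

\subsection{Logistic and Tanh-Unit Case}
Since $1/(1+e^{-s})=(1+\tanh(s/2))/2$, the two types of unit give the same networks when an output bias is allowed. We use the following result of \citet{Sussmann1992}. If $\ell_1,\dots,\ell_N$ are nonconstant affine functions with $\ell_i\ne\pm\ell_j$ for $i\ne j$, then $1,\tanh\ell_1,\dots,\tanh\ell_N$ are linearly independent. By analyticity this holds on every nonempty open set.

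\begin{thm}[Threshold for tanh units]\label{tanh}
Let $\Theta_n$ be the least $N$ for which some network $\lambda_0+\sum_{i=1}^N\lambda_i\tanh(w_i\cdot x+b_i)$ vanishes on $\partial U$ but not on $U$. Then
\[
2\cdot3^{n-1}-2\le\Theta_n\le(n+3)3^{n-1}.
\]
\end{thm}
\begin{proof}
We work on $[-1,1]^n$. Put $(\tau_u\phi)(s)=\phi(s+u)$ and
\[
g(x)=\Big[\prod_{k=1}^n(\tau_{x_k}+\tau_{-x_k}-\tau_1-\tau_{-1})\tanh\Big](1/4).
\]
The $k$th factor is zero when $x_k=\pm1$. After expansion, each $w\in\{0,\pm1\}^n$ with $j$ zero entries occurs with $j+1$ biases. The number of units is at most $\sum_j\binom nj2^{n-j}(j+1)=(n+3)3^{n-1}$. All biases lie in $1/4+\mathbb Z$, so no two arguments are opposite, and $g\ne0$ by linear independence.

For the lower bound take a network with $N=\Theta_n$. By minimality, the measure
\[
\mu=\sum_i\lambda_i\big(\delta_{(w_i,b_i)}-\delta_{(-w_i,-b_i)}\big)
\]
has $2N$ atoms, all with $w\ne0$. Fix $k$ and a nonzero $u\in\R^{n-1}$. Let $X_{k,u}$ be the set of pairs $(w_k,b)$ coming from atoms with $w^{(k)}=u$. Linear independence on the facets $x_k=\pm1$ shows that these atoms have total mass zero on each line $b\pm w_k=\text{const}$. Thus no such line contains exactly one point of $X_{k,u}$.

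Suppose that $X_{k,u}$ is nonempty. It has at least four points by lemma \ref{count}. A point with the largest $b$ has one partner with a larger $w_k$ and one with a smaller $w_k$, so $w_k$ takes at least three values on $X_{k,u}$.

We may assume that some atom has $w_1=a\ne0$. Let $V$ be the set of vectors $w^{(1)}$ of the atoms with $w_1=a$. Lemma \ref{count} with $q=3$ gives $|V|\ge3^{n-1}$. For each nonzero $u\in V$ there are at least four atoms with $w^{(1)}=u$. Hence $2N\ge4(3^{n-1}-1)$.
\end{proof}

\subsection{Related Work}
Lemma \ref{poly} is a close relative of the fact that $x_1\cdots x_n$ has Waring rank $2^{n-1}$ \citep{Ranestad2011,Carlini2012}. Removing ridge functions by differentiation, as in lemma \ref{neighbor}, is classical \citep{Diaconis1984,Pinkus2015}. The product in theorem \ref{tanh} is a switching component of discrete tomography \citep{Hajdu2001}, placed in the space of parameters.

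\section{Averaging of Units}
Theorem \ref{exact} does not give stability by a direct compactness argument. Units may be arbitrarily rough, their directions may be arbitrarily close, and a bounded network may be a sum of huge units. The two lemmas of this section are unaffected by all three.

\subsection{Preliminaries}
Measures are finite, signed and compactly supported, and $\|\mu\|$ is the total variation. A product of measures is their convolution, whose identity is the point mass $\delta$ at the origin. A measure acts on functions by $(\mu f)(x)=\int f(x+z)\,d\mu(z)$, and this action preserves $\cR(W)$. If $A$ is a probability measure on $w^\perp$, then $\delta-A$ annihilates every unit $\phi(w\cdot x)$.

Fix an even integer $d\ge6N^2$. Let $\kappa_r$ be the law of the sum of $d$ independent variables uniform on $[-r/d,r/d]$. It is supported in $[-r,r]$, its density is at most $d/(2r)$, and its Fourier transform takes values in $[0,1]$. Letting each derivative fall on a different factor gives
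\begin{equation}\label{kernel}
\|\kappa_r^{(j)}\|\le(d/r)^j,\qquad0\le j\le d.
\end{equation}
For a vector $h$, let $\kappa_r[h]$ be the image of $\kappa_r$ under $s\mapsto sh$.

If $\xi$ is uniform in $[-1,1]^m$, conditioning on all but one coordinate gives
\begin{equation}\label{anti}
\Pr\big(|w\cdot\xi|<\tau\|w\|_\infty\big)\le\tau .
\end{equation}

\subsection{Separation of Directions in a Plane}
The obvious bound for a product of $N$ factors $\delta-A$ is $2^N$. In a plane the directions can be ordered, which allows a polynomial bound.

\begin{lem}\label{plane}
Take $N$ lines through the origin of $\R^2$, with repetitions allowed. After renumbering, they are spanned by vectors $h_i$ with $1/d\le|h_i|\le N/d$ such that the measures
\[
A_i=\kappa_{1/2}[h_i],\qquad B_i=\prod_{l<i}(\delta-A_l)
\]
satisfy $\|B_i\|\le2dN^3$.
\end{lem}
\begin{proof}
The lines leave an angular gap of at least $\pi/N$. Take its bisector as the second axis and write $h_i=(1,\gamma_i)/d$ with $\gamma_1\le\dots\le\gamma_N$. Then $1\le d|h_i|\le1/\sin(\pi/2N)\le N$. Expand $B_i$ and group the terms by their first and last factors:
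\[
B_i=\delta-\sum_{j<i}A_j+\sum_{j<k<i}A_jA_k\prod_{j<l<k}(\delta-A_l).
\]
Consider a term of the last sum. If $h_j\ne h_k$, use these two vectors as a basis. Each intermediate $h_l$ is a convex combination of them, so the term is supported in $[-N/2,N/2]^2$. The density of $A_jA_k$ has $L^2$-norm at most $d$, and the other factors have Fourier transforms in $[0,1]$. By Plancherel's theorem and the Cauchy--Schwarz inequality, the term has total variation at most $Nd$.

If $h_j=h_k$, the same argument on a line gives $\sqrt{Nd}$. Hence $\|B_i\|\le1+N+N^3d/2\le2dN^3$.
\end{proof}

\subsection{Degrees of Freedom of a Bounded Network}
\begin{dfn}[Smooth test measure]
A measure $\theta$ on $\R^m$ is $L$-smooth if $\|\theta\|\le1$ and $\|\partial^\alpha\theta\|\le L^d$ whenever $|\alpha|=d$.
\end{dfn}

The next lemma says that such measures see only polynomially many degrees of freedom. Its hypothesis bounds the sum of the units and puts no bound on any one of them.

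\begin{lem}\label{width}
Let $W$ consist of $N$ vectors of $\R^m$, let $\Omega\subset[-1,1]^m$ be compact and convex, and let $L\ge\max(d,m)$. There is a linear space $\cE$ of bounded Borel functions on $\Omega$, with $\dim\cE\le L^{25}$, having the following property. For every $F\in\cR(W)$ with $|F|\le1$ on $\Omega+[-1/L,1/L]^m$, there is $G\in\cE$ such that
\[
\Big|\int(F-G)\,d\theta\Big|\le2^{1-d}
\]
for all $L$-smooth measures $\theta$ supported in $\Omega$.
\end{lem}
\begin{proof}
Part 1 smooths $F$. Part 2 bounds the derivatives of each cluster of nearly parallel units. Part 3 expands the clusters in Taylor series.

\smallskip\noindent
\textbf{Part 1}. Put $r=L^{-3}$, $\kappa=\kappa_r^{\otimes m}$ and $H=F-(\delta-\kappa)^dF$. The measure $(\delta-\kappa)^d$ is supported in $[-1/L,1/L]^m$. The fundamental theorem of calculus gives $\delta-\kappa=\sum_{k=1}^m\partial_k\nu_k$ with $\|\nu_k\|\le r$. Therefore
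\begin{equation}\label{smoothing}
\Big|\int(F-H)\,d\theta\Big|\le\|(\delta-\kappa)^d\theta\|\le(mrL)^d\le2^{-d}.
\end{equation}
Also $H=\kappa\sum_{j<d}(\delta-\kappa)^jF$. By inequality \ref{kernel}, all partial derivatives of $H$ of order $d$ are bounded on $\Omega$ by $(2d/r)^d\le L^{5d}$.

A zero vector in $W$ can be replaced by any nonzero one. By inequality \ref{anti}, some $\xi\in[-1,1]^m$ satisfies $|w_i\cdot\xi|\ge\|w_i\|_\infty/(2N)$ for all $i$. Rescale the weights so that $w_i\cdot\xi=1$ and $\|w_i\|_\infty\le2N$. We have $H=\sum_i\psi_i(w_i\cdot x)$ with $\psi_i\in C^d(\R)$.

For a polynomial $q$, let $[q]$ be the sum of the moduli of its coefficients; this norm is submultiplicative. If $\deg q\le d$, multiply each monomial of $q$ by a power of $w\cdot\xi$ to obtain a homogeneous polynomial $\tilde q$ of degree $d$. Then $\tilde q(w_i)=q(w_i)$ and $[\tilde q]\le m^d[q]$. So on $\Omega$
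\begin{equation}\label{symbol}
\Big|\sum_iq(w_i)\psi_i^{(d)}(w_i\cdot x)\Big|=|\tilde q(\nabla)H(x)|\le L^{6d}[q].
\end{equation}

\smallskip\noindent
\textbf{Part 2}. Put $\rho=L^{-22}$ and $\gamma=\rho/(2Nm)$. Join $i$ and $j$ when $\|w_i-w_j\|_\infty<\gamma$, and call the connected components clusters. Fix a cluster $C$, let $w_C$ be one of its vectors, and write $H_C=\sum_{i\in C}\psi_i(w_i\cdot x)$. We claim that
\begin{equation}\label{cluster}
|(h\cdot\nabla)^dH_C|\le L^{-2d}\ \text{ on }\Omega
\qquad\text{if }\ \|h\|_\infty\le2,\ |w_C\cdot h|\le\rho .
\end{equation}

List the numbers $w_i\cdot h$ for $i\in C$ as $z_1,\dots,z_{|C|}$. They satisfy $|z_l|\le\rho+2mN\gamma=2\rho$. Let $S_j$ denote the complete homogeneous symmetric polynomial of degree $j$. Newton's interpolation formula for $z^d$, which allows repeated nodes, shows that
\[
q_1(w)=\sum_{k<|C|}S_{d-k}(z_1,\dots,z_{k+1})\prod_{l=1}^{k}(w\cdot h-z_l)
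\]
satisfies $q_1(w_i)=(w_i\cdot h)^d$ for $i\in C$. Moreover
\[
[q_1]\le\sum_{k<N}\binom dk(2\rho)^{d-k}(4m)^k\le(8m)^d\rho^{d-N}\le L^{3d}\rho^{d-N}.
\]

For $i\in C$ and $j\notin C$, the vectors $w_i$ and $w_j$ differ by at least $\gamma$ in some coordinate. An affine function $\ell_{ij}$ of that coordinate has $\ell_{ij}(w_i)=1$, $\ell_{ij}(w_j)=0$ and $[\ell_{ij}]\le(1+2N)/\gamma\le L^2/\rho$. The polynomial
\[
q_2=1-\prod_{i\in C}\Big(1-\prod_{j\notin C}\ell_{ij}\Big)
\]
equals 1 at the vectors of $C$ and 0 at the others, and $[q_2]\le(4L^2/\rho)^{N^2}\le\rho^{-2N^2}$.

The degree of $q_1q_2$ is at most $N+N^2\le d$. Inequality \ref{symbol} with $q=q_1q_2$ bounds the left side of inequality \ref{cluster} by $L^{9d}\rho^{d-3N^2}\le L^{9d}\rho^{d/2}=L^{-2d}$, as claimed.

\smallskip\noindent
\textbf{Part 3}. For each cluster $C$, cut $\Omega$ into at most $5Nm/\rho$ slabs on which $w_C\cdot x$ varies by at most $\rho$. Fix a point $x_0$ in each nonempty slab. For $x$ in the same slab, apply Taylor's formula with $h=x-x_0$. By convexity and inequality \ref{cluster}, $H_C(x)$ is within $L^{-2d}$ of
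\[
\sum_{i\in C}\sum_{k<d}\frac{\psi_i^{(k)}(w_i\cdot x_0)}{k!}\big(w_i\cdot(x-x_0)\big)^k .
\]
Let $\cE$ be spanned by the functions $(w_i\cdot x)^k$ with $k<d$, multiplied by the indicators of the slabs of the cluster of $i$. This space does not depend on $F$, and $\dim\cE\le5N^2md/\rho\le L^{25}$. Summing over the clusters gives $G\in\cE$ with $\|H-G\|_\Omega\le NL^{-2d}\le2^{-d}$. Together with inequality \ref{smoothing}, this proves the lemma.
\end{proof}

\section{Stable Boundary Determination}
The idea is easiest to see for a sum $f$ of $N$ exponentials on $[-1,1]^p$. Let $a$ and $b$ run through the vectors of $\{0,1\}^p$ with a fixed number of ones. The matrix $f(a-b)$ has rank at most $N$. Its diagonal entries equal $f(0)$, and all its other entries are boundary values. A large matrix of small rank cannot be close to a nonzero multiple of the identity, so the boundary values control $f(0)$.

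A general unit can have full rank in this matrix. We restore a small rank by averaging parallel to the facets in use, which keeps the boundary values small. Throughout this section,
\begin{equation}\label{param}
d=6N^2n,\qquad k=\lceil\log_2(8N^2n)\rceil,\qquad\text{so that}\quad 2^k\le d^2 .
\end{equation}

\subsection{Units with Few Steep Weights}
\begin{lem}\label{steep}
Let $p<n$, $2^p\ge d^{233}$, $c\in[-1,1]^p$ and $P=\{y\in[-1,1]^p:|c\cdot y|\le1/2\}$. Let
\[
f(s,y)=\sum_{i=1}^N\phi_i\Big(u_{i0}s+\sum_{l=1}^pu_{il}y_l\Big),\qquad\phi_i\in C(\R),
\]
where each set $J_i=\{l:|u_{il}|>d^4|u_{i0}|\}$ has at most $k$ elements. Suppose that $|f|\le1$ on $[-1,1]\times P$, and that $|f|\le\varepsilon$ at the points of this set where some $y_l=-1$. Then
\[
\Big|\int f(s,0)\,d\kappa_{1/2}(s)\Big|\le d^{116}(\varepsilon+2^{-n}).
\]
\end{lem}
\begin{proof}
Denote the integral by $\mu$ and put $R=d^{230}$. Part 1 forms a matrix, part 2 decomposes its entries, and part 3 bounds its rank.

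\smallskip\noindent
\textbf{Part 1}. Sort the vectors $a\in\{0,1\}^p$ by their number of ones and by the position of $c\cdot a$ in intervals of length $1/4$. This requires at most $4p(p+1)\le d^2$ classes. So there are a number $\tau$ and a set $\cA$ of exactly $2R$ vectors, all with the same number of ones, such that $|c\cdot a-\tau|\le1/8$ on $\cA$.

For $b\in\cA$ put $f_b(s,y)=f(s,y-b)$. Then $|f_b|\le1$ on
\[
Z=[-1,1]\times\{y\in[0,1]^p:|c\cdot y-\tau|\le3/8\}.
\]
Define $M_{ab}=\int f_b(s,a)\,d\kappa_{1/2}(s)$ for $a,b\in\cA$. The diagonal entries equal $\mu$. If $a\ne b$, then $a-b$ lies in $P$ and has an entry $-1$, so $|M_{ab}|\le\varepsilon$.

\smallskip\noindent
\textbf{Part 2}. Let $e_0,e_1,\dots,e_p$ be the coordinate vectors of $(s,y)$, and put $r=d^{-7}$. For $l\notin J_i$ choose $v_{il}$ with $u_{il}=v_{il}u_{i0}$ and $|v_{il}|\le d^4$. The $i$th unit is constant along $e_l-v_{il}e_0$. Let $A_{il}^a$ be the law of
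\[
(-1)^{a_l}(2r+S)(e_l-v_{il}e_0),\qquad S\sim\kappa_r .
\]
The sign makes this step move $y_l$ from $a_l$ into $(0,1)$. Set
\[
D_l^a=\prod_{i:\,l\notin J_i}(\delta-A_{il}^a),\qquad Q_l^a=\delta-D_l^a .
\]
Both measures depend on $a$ only through $a_l$, and both are signed sums of at most $2^N$ probability measures. Every term of $Q_l^a$ has at least one factor $A_{il}^a$. All the steps together move each of $s$, $y_l$ and $c\cdot y$ by at most
\begin{equation}\label{move}
3rNpd^4\le1/100 .
\end{equation}

Expanding $\delta=\prod_l(D_l^a+Q_l^a)$ gives
\begin{equation}\label{expand}
M_{ab}=\sum_{J\subset\{1,\dots,p\}}\int F_{J,a_J,b}\,d\theta_{J,a},
\end{equation}
where the integral is over the variables $(s,y_{J^c})$. Here
\[
F_{J,a_J,b}(s,y_{J^c})=\Big(\prod_{l\in J}D_l^a\,f_b\Big)(s,a_J,y_{J^c}),
\]
and $\theta_{J,a}$ is the measure $\kappa_{1/2}[e_0]\prod_{l\notin J}Q_l^a$ translated by $(0,a_{J^c})$.

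The measure $D_l^a$ annihilates the $i$th unit when $l\notin J_i$. So only sets $J$ contained in some $J_i$ contribute to equation \ref{expand}, and we discard the others. The number of remaining pairs $(J,a_J)$ is at most $N3^k\le d^5$.

\smallskip\noindent
\textbf{Part 3}. For each remaining pair we apply lemma \ref{width}, with $L=d^9$, $m=1+|J^c|$ and
\[
\Omega=\big\{(s,y_{J^c}):\ |s|\le3/4,\ \ y_{J^c}\in[r,1-r]^{J^c},\ \ |c\cdot(a_J,y_{J^c})-\tau|\le1/4\big\}.
\]
The weight vectors of $F_{J,a_J,b}$ do not depend on $b$. By inequality \ref{move} and $1/L\le r$, its values on $\Omega+[-1/L,1/L]^m$ involve only values of $f_b$ on $Z$. They are therefore bounded by $2^{N|J|}$.

Each term of $Q_l^a$ moves $y_l$ inward by at least $r$. Together with inequality \ref{move}, this shows that $\theta_{J,a}$ is supported in $\Omega$. This measure is a signed sum of at most $2^{N|J^c|}$ probability measures, each having a factor $\kappa_{1/2}[e_0]\prod_{l\notin J}A^a_{i_ll}$. That factor is a product measure in the basis formed by $e_0$ and the vectors $e_l-v_{i_ll}e_0$. Write $e_l=(e_l-v_{i_ll}e_0)+v_{i_ll}e_0$. Inequality \ref{kernel} then bounds the total variation of each partial derivative of order $d$ by $(d/r+2d^5)^d\le L^d$. Thus $2^{-N|J^c|}\theta_{J,a}$ is $L$-smooth.

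In equation \ref{expand}, replace each $F_{J,a_J,b}$ by its approximant from lemma \ref{width}, and call the resulting matrix $M'$. Then
\[
|M_{ab}-M'_{ab}|\le2^p\,2^{Np}\,2^{1-d}\le2^{-n}.
\]
The approximants lie in spaces $\cE_{J,a_J}$ that do not depend on $b$. Every column of $M'$ is therefore in the image of one linear map defined on the direct sum of these spaces. Hence $\operatorname{rank}M'\le d^5L^{25}=R$.

The matrix $M'-\mu I$ has order $2R$, and its entries have modulus at most $\varepsilon+2^{-n}$. It acts as multiplication by $-\mu$ on $\ker M'$, whose dimension is at least $R$. Its Frobenius norm is thus at least $|\mu|\sqrt R$ and at most $2R(\varepsilon+2^{-n})$. The lemma follows from $2\sqrt R\le d^{116}$.
\end{proof}

\subsection{Choice of the Averaging Plane}
The next lemma will reduce an arbitrary network to the case of few steep weights.

\begin{lem}\label{choice}
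Suppose that $k\le n$ and that no entry of $w_1,\dots,w_N\in\R^n$ is zero. There are a nonempty set $T$ of at most $n/2$ coordinates and vectors $\xi,\xi'\in[-1,1]^n$ supported in $T$ with the following properties. The vectors $\hat w_i=(w_i\cdot\xi,w_i\cdot\xi')$ are nonzero. If $t\in T$ maximizes $|w_{it}|$ over $T$, then:
\begin{itemize}
\item[(a)] $|w_{il}|\le|w_{it}|$ for all but at most $k$ indices $l$;
\item[(b)] for each $j$, $|w_{it}w_{jl}-w_{jt}w_{il}|\le d^2|\det(\hat w_i,\hat w_j)|$ for all but at most $k$ indices $l$.
\end{itemize}
\end{lem}
\begin{proof}
Consider the vectors $w_i$ and $z^{ijt}=w_{it}w_j-w_{jt}w_i$, for all $i,j,t$. There are at most $2N^2n$ of them. In each, mark $k$ coordinates of largest modulus. A uniformly random set $T$ misses one of the marked sets with probability at most $2N^2n2^{-k}\le1/4$, and $|T|\le n/2$ with probability at least $1/2$. Fix $T$ with $|T|\le n/2$ that meets every marked set. In each listed vector, at most $k$ entries then exceed in modulus the largest entry on $T$. This proves (a).

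Choose $\xi$ and $\xi'$ independently and uniformly in $[-1,1]^T$. We have
\[
\det(\hat w_i,\hat w_j)=\sum_{t,l\in T}\xi_t\,\xi'_l\,z^{ijt}_l .
\]
Apply inequality \ref{anti} with $\tau=1/d$, first to $\xi'$ and then to $\xi$. With probability at least $1-2/d$, the determinant has modulus at least $d^{-2}\max_{t,l\in T}|z_l^{ijt}|$. Since $2N^2/d<1$, this holds for all $i,j$ with positive probability, and it implies (b). Almost surely all the $\hat w_i$ are nonzero.
\end{proof}

\subsection{Maximum Principle}
\begin{thm}[Maximum principle]\label{max}
If $n\ge10^4\log_2(2N)$, then every $g\in\cR_N$ satisfies
\[
\|g\|_U\le(2N)^{2000}\,\|g\|_{\partial U}.
\]
\end{thm}
\begin{proof}
\textbf{Part 1}. We first normalize the problem. Freezing coordinates gives a function of $\cR_N$ on a smaller cube, whose boundary lies in $\partial U$. So we may assume $n=\lceil10^4\log_2(2N)\rceil\le10001N$. Then $d\le2^{16}N^3\le(2N)^{16}$, and hence
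\begin{equation}\label{large}
2^n\ge d^{470},\qquad d^{120}\le(2N)^{2000}.
\end{equation}

For fixed $\phi_i$, both norms are continuous in the weights, so we may assume that no entry of any $w_i$ is zero. We may also assume that $\|g\|_U=1$ is attained at an interior point. Put $\varepsilon=\|g\|_{\partial U}$. Make an affine change in each coordinate that sends this point to $0$ and the nearer endpoint of $[0,1]$ to $-1$. Now $|g(0)|=1$, $|g|\le1$ on $[-1,1]^n$, and $|g|\le\varepsilon$ on the facets $x_l=-1$ of that cube.

\smallskip\noindent
\textbf{Part 2}. Take $T,\xi,\xi'$ from lemma \ref{choice}, and apply lemma \ref{plane} to the lines $\hat w_i^\perp$. Carry $h_i$, $A_i$ and $B_i$ into $\R^n$ by the map $(s,s')\mapsto s\xi+s'\xi'$, keeping their names. Total variations do not increase. The vector $h_i$ is supported in $T$, is orthogonal to $w_i$, and has $\|h_i\|_\infty\le2N/d$. Since $\prod_i(\delta-A_i)$ annihilates $g$, telescoping gives
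\begin{equation}\label{telescope}
g(0)=\sum_{i=1}^N(A_iB_ig)(0).
\end{equation}

\smallskip\noindent
\textbf{Part 3}. Fix $i$, and let $t\in T$ maximize $|w_{it}|$. Put $c_l=w_{il}/w_{it}$ and $Y=\{l\notin T:|c_l|\le1\}$. By lemma \ref{choice}(a), $p=|Y|\ge n/2-k$. Equations \ref{param} and \ref{large} then give $2^p\ge d^{233}$. For $y\in\R^Y$ define
\[
f(s,y)=\frac1{2dN^3}\,(B_ig)\Big(sh_i+\sum_{l\in Y}y_l(e_l-c_le_t)\Big).
\]
We check the hypotheses of lemma \ref{steep}. For $|s|\le1$, the shift $sh_i$ and the measure $B_i$ change only coordinates in $T$, each by at most $2N^2/d\le1/2$ in total. For $y\in P$ the sum over $l$ changes $x_t$ by at most $1/2$. So $g$ is evaluated only in $[-1,1]^n$, at points with $x_l=y_l$ for $l\in Y$. This gives both required bounds on $f$.

The $j$th unit of $f$ has weights
\[
u_{j0}=w_j\cdot h_i,\qquad u_{jl}=\frac{w_{it}w_{jl}-w_{jt}w_{il}}{w_{it}} .
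\]
The planar vector defining $h_i$ is orthogonal to $\hat w_i$ and has length at least $1/d$, while $|\hat w_i|\le n|w_{it}|$. Hence
\[
|u_{j0}|\ge\frac{|\det(\hat w_i,\hat w_j)|}{dn|w_{it}|}.
\]
By lemma \ref{choice}(b), $|u_{jl}|\le d^3n|u_{j0}|\le d^4|u_{j0}|$ for all but at most $k$ indices $l$.

Lemma \ref{steep} now yields $|(A_iB_ig)(0)|\le2dN^3d^{116}(\varepsilon+2^{-n})$. Summing in equation \ref{telescope}, we get $1\le d^{119}(\varepsilon+2^{-n})$. By inequality \ref{large}, $\varepsilon\ge d^{-120}\ge(2N)^{-2000}$.
\end{proof}

\begin{cl}[Fitting on the boundary]
Let $n\ge10^4\log_2(4N)$.
\begin{itemize}
\item[(a)] Suppose that a target $f$ satisfies $\|f-g_0\|_U\le\eta$ for some $g_0\in\cR_N$. Then every $g\in\cR_N$ satisfies $\|f-g\|_U\le\eta+(4N)^{2000}(\eta+\|f-g\|_{\partial U})$.
\item[(b)] A sequence in $\cR_N$ that converges uniformly on $\partial U$ converges uniformly on $U$, even if its parameters diverge.
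\end{itemize}
\end{cl}
\begin{proof}
Apply theorem \ref{max} to differences of networks, which belong to $\cR_{2N}$.
\end{proof}

\subsection{Limits of the Principle}
\begin{prp}\label{limits}
Let $n\ge2$.
\begin{itemize}
\item[(a)] For $N\ge n$, some smooth $g\in\cR_N$ has $\|g\|_U=N$ and $\|g\|_{\partial U}\le n-1$.
\item[(b)] There are networks with $2n$ logistic units and an output bias that tend to $1$ in $L^q(U)$ and to $0$ in $L^q(\partial U)$, for every $1\le q<\infty$.
\item[(c)] A nonzero function of $\cR_n$ vanishes on the boundary of the Euclidean unit ball.
\end{itemize}
\end{prp}
\begin{proof}
(a) Choose the $w_i$ so that any $n$ of them are linearly independent. Let $z$ be the center of $U$, and let $0\le\phi\le1$ be smooth and compactly supported with $\phi(0)=1$. Take $g=\sum_i\phi(\lambda w_i\cdot(x-z))$. For large $\lambda$, at most $n-1$ terms are nonzero at any boundary point.

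(b) With $\sigma$ logistic, take $1-2\sum_{l=1}^n\big(\sigma(-\lambda x_l)+\sigma(\lambda x_l-\lambda)\big)$ and let $\lambda\to\infty$. These functions are uniformly bounded. They tend to 1 inside $U$ and to 0 on the relative interior of each facet.

(c) Take $x_1^2+\dots+x_n^2-1$.
\end{proof}

\subsection{Related Work}
The rank of a perturbed identity matrix is a standard tool \citep{Alon2009}. The closest use of rank for ridge sums that we know is by \citet{Zhu2027}. They build a matrix test in which every ridge function has rank at most one, and deduce exponential $L^2$ lower bounds on the cube without restricting the weights. Their entries are integrals against smooth test functions supported in the interior. Theorem \ref{max} compares a point value with boundary values, and by proposition \ref{limits}(b) it has no $L^2$ counterpart. Our division of labor, in which averaging handles weight vectors that differ in many coordinates and counting handles the rest, was suggested by the treatment of far and near points in population recovery \citep{Lovett2015}.

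\section{Summary for Boundary Determination}
\begin{itemize}
\item[I.] \textbf{Exact determination}. Two networks with fewer than $2^{n-1}$ units in total agree on the cube as soon as they agree on its boundary. Sine units show that the number is exact.
\item[II.] \textbf{Role of the activation function}. For logistic and tanh units, cancellation on two opposite facets requires three values of the corresponding weight. The base of the threshold rises from 2 to 3.
\item[III.] \textbf{Stable determination}. Up to an exponential width, the uniform error on the boundary controls the uniform error inside, with a factor polynomial in the width and independent of everything else.
\item[IV.] \textbf{Role of the norm and the domain}. With the mean-square error, or with arbitrary units on a ball, the principle already fails at a width linear in $n$.
\end{itemize}

\section{Discussion}
The analogy with boundary-value problems drawn by \citet{Huang2025} holds for the networks themselves, with both uniqueness and continuous dependence on the data, provided that the width is below an exponential in the input dimension.

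Three quantitative questions are left open. Theorem \ref{max} covers $N\le2^{n/10^4-1}$, and we have not proved a uniform estimate between this width and the exact threshold $2^{n-1}$. The best exponent in theorem \ref{max} lies between 1, by proposition \ref{limits}(a), and 2000; the latter is far too large for numerical use. Finally, theorem \ref{tanh} determines $\Theta_n$ only up to a factor of order $n$.

\end{document}
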